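\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{Limits of Partial Convergence Rates\\ in Resilient Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many normal agents a convergence rate can cover when at most $\beta\ge1$ of $n$ agents are Byzantine. The objectives are convex and Lipschitz, have a common minimizer, and are accessed through first-order oracles. Zhu, Lin, Velasquez, and Liu obtained an $O(1/\sqrt T)$ rate for $\kappa_{\beta,d\beta}(\G)$ agents and left open the rate for all normal agents. It is shown that on every known $(\beta,\beta)$-resilient graph $\G$, in every dimension $d\ge2$, the largest number of agents admitting a rate uniform over instances is exactly $\kappa_{2\beta,0}(\G)$. For this many agents, a dimension-free $O(1/\sqrt T)$ rate is attainable. For one more, no algorithm has any uniform rate, even if all agents share one optimal set with nonempty interior. On complete graphs with $d\ge2$, covering all but $q$ agents, $3\beta\le q\le 2n/3$, to a small inverse-polynomial accuracy takes $(1+\min\{d,n\}/q)^{\Theta(\beta)}$ rounds, up to factors polynomial in $n$.
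\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the sum of their private objectives by exchanging messages over a network. A Byzantine agent may send arbitrary and conflicting messages \cite{psl}, and one such agent makes it impossible in general to minimize the sum $f_{\scr H}$ of the normal agents' objectives \cite{su}. Redundancy among the objectives removes this obstacle. With at most $\beta$ Byzantine agents, $2\beta$-redundancy allows a server that receives complete descriptions of the objectives to find an exact minimizer \cite{gupta}. Gradient methods under this condition have been analyzed for smooth and strongly convex problems \cite{doan,liu}.

Zhu, Lin, Velasquez, and Liu \cite{zhu} achieved exact resilience for nonsmooth objectives on $\R^d$ over non-complete graphs; see \cite{chen} for a later asymptotic result that also allows denial-of-service attacks. The rate in \cite{zhu} is a partial one. It bounds by $O(1/\sqrt T)$ the error of $\kappa_{\beta,d\beta}(\G)$ normal objectives, where $\kappa_{r,s}(\G)$ is the least number of roots that the graph retains after losing $r$ vertices and $s$ incoming edges per vertex. The authors leave open whether $f_{\scr H}$ converges at the same rate. Since their partial sum has exactly the same minimizers as $f_{\scr H}$, one might expect the restriction to be an artifact of the proof or of the algorithm.

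We show that it is neither, and determine how far it can be relaxed. A rate is called uniform if it depends on the objectives only through their Lipschitz constant and a bound on the norm of a common minimizer. For $d\ge2$ and any $(\beta,\beta)$-resilient graph known to the agents, a uniform rate for $m$ normal agents exists if and only if $m\le\kappa_{2\beta,0}(\G)$ (Theorems~\ref{thm:no} and \ref{thm:yes}). In particular, no first-order algorithm has a uniform rate for $f_{\scr H}$, however slow, even under the largest possible redundancy. For the algorithm of \cite{zhu}, the answer remains negative when constants may depend on the instance (Proposition~\ref{prop:slow}).

We also quantify the cost of approaching the threshold. On a complete graph, the rate in \cite{zhu} omits $(d+1)\beta$ agents, while the best possible number is $2\beta$. For $d\ge2$ and small inverse-polynomial accuracy, omitting $q\in[3\beta,2n/3]$ agents takes $(1+\min\{d,n\}/q)^{\Theta(\beta)}$ rounds, up to polynomial factors (Theorem~\ref{thm:dim}). In this setting with $\beta\ge\ln n$, polynomially many rounds can therefore reduce the number omitted in \cite{zhu} by at most a factor $O(\log n)$. For deterministic dimension-free algorithms, we locate the coefficient of $1/\epsilon^2$ in the number of rounds between two close binomial ratios, again up to polynomial factors (Theorem~\ref{thm:const}).

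The closest earlier threshold is due to Su and Vaidya \cite{su}. For scalar objectives on complete graphs, they proved that the best an algorithm can guarantee is to give positive weight to all but $\beta$ normal agents. Their objectives need not be redundant, and that limitation disappears under redundancy \cite{gupta}. Our results show that a similar limitation returns as soon as a uniform rate is requested. The lower bounds in \cite{allouah,shi,ruan} concern error floors caused by gradient dissimilarity and likewise assume no redundancy. Our hard instances can be solved exactly by each agent alone, given unlimited time.

Several known ideas are used. Nested intervals and orthogonal resisting oracles come from Nemirovski and Yudin \cite{ny}, and it is classical that accuracy in value need not locate a minimizer. We build on them a mask which, with one extra coordinate, makes an instance fully redundant while revealing nothing useful for $T$ rounds. Duplicating part of a network is the method of Fischer, Lynch, and Merritt \cite{flm}. Our upper bounds combine enumeration of fault sets, as in \cite{gupta,tseng}, with Byzantine agreement \cite{psl,tseng} and constraint sampling \cite{clarkson,gw}.

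\section{Problem Formulation}

The agents are the vertices of a directed graph $\G$ on $\scr V=\{1,\ldots,n\}$. A neighbor of $i$ is an agent with an edge to $i$. An unknown set $\scr F$ of agents, fixed before the run, is Byzantine, and $\scr H=\scr V\setminus\scr F$ is the set of normal agents. Throughout, $|\scr F|\le\beta$, $\beta\ge1$, and $n\ge3\beta+1$.\footnote{The model of \cite{zhu} allows $\beta$ Byzantine neighbors per agent, although the proof of its Lemma~7 uses $|\scr F|\le\beta$. Our lower bounds apply under either reading.} Byzantine agents know the instance and all messages sent so far. An \emph{attack} consists of $\scr F$ and a strategy for its members.

An \emph{instance} gives each agent $i\in\scr V$ a convex function $f_i:\R^d\to\R$ and a selection $g_i(x)$ of its subgradients. Write $f_{\scr H}=\sum_{i\in\scr H}f_i$. An \emph{algorithm} runs for $T\ge1$ synchronous rounds. In each round, agent $i$ queries one point $x$, learns $f_i(x)$ and $g_i(x)$, and sends arbitrary messages along its outgoing edges. At the end it outputs a point $\hat x_i$. The agents know $\G$, their labels, $\beta$, $d$, and $T$. Their memory and computation are unlimited, and they may draw private or shared random numbers as the run proceeds.

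\subsection{Redundancy}

\begin{definition}\label{def:inst}
An instance is admissible if the $f_i$ are $1$-Lipschitz and have a common minimizer $x^*$ with $\|x^*\|\le1$. It is fully redundant if, in addition, all $f_i$ have the same set of minimizers, and this set has nonempty interior and lies in the unit ball.\footnote{Norms are Euclidean and balls are closed. We write $[a]_+=\max\{a,0\}$, and $x^{(j)}$ is the $j$th entry of $x$.}
\end{definition}

A fully redundant instance is $k$-redundant in the sense of \cite{zhu} for every $k$, and satisfies all the assumptions placed there on the objectives. Conversely, every instance covered by the theorems of \cite{zhu} is admissible after rescaling \cite[Corollary~3]{zhu}. Our lower bounds use only fully redundant instances, and our upper bounds hold for all admissible ones.

\begin{definition}[\cite{zhu}]
An $(r,s)$-reduced graph of $\G$ results from deleting at most $r$ vertices and then at most $s$ incoming edges at each remaining vertex. A root is a vertex with a path to every other vertex. If every $(r,s)$-reduced graph has a root, $\G$ is $(r,s)$-resilient, and $\kappa_{r,s}(\G)$ is the least number of roots of such a graph.\footnote{In \cite{zhu}, exactly $r$ vertices and $s$ edges are deleted. This gives the same notions for the parameters used here.}
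\end{definition}

A $(\beta,d\beta)$-resilient graph, as required in \cite{zhu}, is $(\beta,\beta)$-resilient and has $\kappa_{\beta,d\beta}(\G)\le\kappa_{\beta,\beta}(\G)$. Let $\scr R(\scr C)$ be the set of roots of the graph $\G-\scr C$ obtained by deleting the vertex set $\scr C$.

\begin{lemma}\label{le:graph}
Let $\G$ be $(\beta,\beta)$-resilient. Then every vertex has at least $2\beta+1$ neighbors, $\G$ is $(2\beta,0)$-resilient, and
\[\kappa_{\beta,\beta}(\G)\le\kappa_{2\beta,0}(\G)\le n-2\beta.\]
Moreover, $\scr R(\scr C\cup\scr C')\subset\scr R(\scr C)$ whenever $|\scr C|,|\scr C'|\le\beta$.
\end{lemma}

{\bf Proof of Lemma \ref{le:graph}:}
The degree bound is \cite[Lemma~2]{zhu}. Let $|\scr C|,|\scr C'|\le\beta$. Deleting $\scr C$ and all edges leaving $\scr C'$ produces a $(\beta,\beta)$-reduced graph. Its roots lie outside $\scr C'$, and none of its paths passes through $\scr C'$, so these roots belong to $\scr R(\scr C\cup\scr C')$. This proves resilience and the first inequality. The second follows by deleting $2\beta$ vertices.

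A root of $\G-\scr C$ has a neighbor $v\notin\scr C\cup\scr C'$, which is then also a root of $\G-\scr C$. Every vertex of $\scr R(\scr C\cup\scr C')$ reaches $v$ in $\G-\scr C$, and hence lies in $\scr R(\scr C)$.
\done

For undirected $(\beta,\beta)$-resilient graphs, $\kappa_{2\beta,0}(\G)=n-2\beta$, because every vertex of a connected graph is a root. For a complete $(\beta,d\beta)$-resilient graph, $\kappa_{\beta,d\beta}(\G)=n-(d+1)\beta$, because a root must lose its edges from all non-roots.\footnote{The example after Theorem~1 of \cite{zhu} states $\kappa_{1,1}=1$ for the complete graph on four vertices. The definition gives $2$.}

\subsection{Partial Convergence Rate}

For $1\le m\le|\scr H|$, the \emph{partial error} of a run is
\[e_m=\min_{\scr S\subset\scr H,\;|\scr S|=m}\;\max_{j\in\scr H}\;\frac1m\sum_{i\in\scr S}\big(f_i(\hat x_j)-f_i(x^*)\big).\]
An algorithm is \emph{$(m,\epsilon)$-accurate} on a class of instances if $e_m\le\epsilon$ with probability at least $2/3$ for every instance in the class and every attack.

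Theorem~2 of \cite{zhu} averages the states over a set of times chosen in hindsight. We require an actual output, since otherwise an algorithm could cycle through one candidate for each guess of $\scr F$. The guarantee of \cite{zhu} fits our definition. Its proof gives sets $\scr S(t)\subset\scr H$ of size at least $\kappa_{\beta,d\beta}(\G)$ such that
\[\sum_{t<T}\sum_{i\in\scr S(t)}\big(f_i(x_j(t))-f_i(x^*)\big)=O(\sqrt T)\]
for the states $x_j(t)$ of each normal agent $j$. By Markov's inequality, outputting the states at a common uniformly random time, drawn after the run, is $(\kappa_{\beta,d\beta}(\G),O(1/\sqrt T))$-accurate.

\section{Algorithm and Lower Bounds}

The following algorithm is used to show that the lower bounds are tight. Given $\epsilon\in(0,1]$, let $\delta=\epsilon/4$ and $N=\lceil\delta^{-2}\rceil$. Fix a finite set $\scr Y$ having a point within $\delta$ of every $x$ with $\|x\|\le2$.

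{\bf Algorithm:} Each agent $i$ runs $N$ subgradient steps on $f_i$ alone, from the origin with stepsize $1/\sqrt N$, and records the least value $\hat f_i$ seen. It sets
\[\scr K_i=\{x:f_i(x)\le\hat f_i+\delta\},\]
and it \emph{approves} a point $x$ if $f_i(x)\le\hat f_i+3\delta$.

The agents then perform a list of trials of fixed length, each with a leader and a committee $\scr P\subset\scr V$. In a \emph{poll}, the leader sends a point $x$, and each $i\in\scr P$ reports $g_i(x)$ and whether $x\in\scr K_i$. The leader uses polls to search for a point of $\scr K_{\scr P}=\bigcap_{i\in\scr P}\scr K_i$ (cf. Lemma~\ref{le:search}), rounds it to $\scr Y$, and sends it to everyone. Missing or malformed messages are replaced by defaults. Byzantine agreement on the received points (cf. Lemma~\ref{le:agree}) yields the \emph{candidate} of the trial. Each agent votes yes or no, and agreement on the votes decides whether the candidate is accepted. The output is the first accepted candidate, or the origin if there is none. There are three versions.

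\emph{Version A (resilient graphs).} There is one trial for each set $\scr C$ of $\beta$ agents. Its committee is $\scr R(\scr C)$, led by one of its members. Except during agreement, messages are routed around $\scr C$, and anything sent by $\scr C$ is ignored. A committee member that does not approve the candidate raises an alarm, which is flooded for $n$ rounds. An agent votes yes if it has neither raised nor received an alarm.

\emph{Version B (complete graphs).} The committees form a smallest family of $(m+\beta)$-element sets such that every set of $\beta$ agents is disjoint from one of them. Each is led by one of its members. All agents announce whether they approve the candidate. An agent votes yes if it counts at least $m+\beta$ approvals, including its own.

\emph{Version C (complete graphs).} Each of the agents $1,\ldots,\beta+1$ leads a number of trials with independent, uniformly random committees of a fixed size. Voting is as in Version~B. The size and the number are set in Section~\ref{sec:conv}.
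\hfill$\Box$

The first two theorems identify the largest number of agents that a uniform rate can cover.

\begin{theorem}\label{thm:no}
Let $d\ge2$ and let $\G$ be $(\beta,\beta)$-resilient. For every $T$ and every $T$-round algorithm, possibly randomized, there are a fully redundant instance and an attack for which, with probability at least $0.49$,
\[e_m\ge\frac{m-\kappa_{2\beta,0}(\G)}{4m}\quad\text{for all }m\le|\scr H|,\qquad\text{and}\qquad\max_{j\in\scr H}f_{\scr H}(\hat x_j)-f_{\scr H}(x^*)\ge\frac\beta4.\]
\end{theorem}

\begin{theorem}\label{thm:yes}
Let $\G$ be $(\beta,\beta)$-resilient. Version~A is deterministic and takes at most $c/\epsilon^2$ rounds, where $c$ depends only on $\G$ and $\beta$. For every $d$, every admissible instance, and every attack, all normal agents output the same point $\hat x$, and $f_i(\hat x)-f_i(x^*)\le\epsilon$ for at least $\kappa_{2\beta,0}(\G)$ normal agents $i$.
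\end{theorem}

The condition $d\ge2$ cannot be dropped: on a fully redundant scalar instance, each agent approaches the common optimal set geometrically by bisection. The instance in Theorem~\ref{thm:no} depends on $T$. The next example shows that the algorithm of \cite{zhu} can be arbitrarily slow on a single instance.

\begin{proposition}\label{prop:slow}
Let $d=\beta=1$, let $\G$ be the complete graph on four vertices, and let $\epsilon_T\in(0,1/2]$ tend to zero. There is a fully redundant instance with the following property for every $T$. If the algorithm of \cite{zhu} is run with $\scr F=\emptyset$, initial states $1$, and stepsize $1/\sqrt T$, then $f_{\scr H}(\bar x)-f_{\scr H}(x^*)\ge\epsilon_T$ for every convex combination $\bar x$ of $x_1(0),\ldots,x_1(T)$.
\end{proposition}

We next ask what it costs to cover $m=n-q$ agents. Define
\[\Lambda=\Big(1+\frac{\min\{d,n\}}{q}\Big)^{\beta},\qquad\Gamma(q)=\binom n\beta\Big/\binom q\beta.\]

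\begin{theorem}\label{thm:dim}
(a) Let $d\ge2$, $2\beta\le q\le2n/3$, and $\epsilon<1/(24n^{3/2})$. On any graph, an algorithm that is $(n-q,\epsilon)$-accurate on fully redundant instances needs at least $\Lambda^{1/46}/(4n)$ rounds, even if it is randomized.

(b) Let $3\beta\le q<n$ and $\epsilon\in(0,1]$. On the complete graph, a randomized algorithm is $(n-q,\epsilon)$-accurate on admissible instances within $O(n^2\Lambda^6/\epsilon^2)$ rounds.
\end{theorem}

The value $q=(d+1)\beta$ of \cite{zhu} gives $\Lambda\le e$. The following corollary shows that it is close to the limit of what polynomially many rounds can achieve.

\begin{corollary}\label{coro:poly}
Let $\G$ be complete, $d\ge2$, $\beta\ge\ln n$, $\beta\le q\le2n/3$, and $\epsilon=1/(25n^2)$. If an algorithm is $(n-q,\epsilon)$-accurate on fully redundant instances within $n^c$ rounds, then $q\ge c'\beta\min\{d,n\}/\ln n$, where $c'>0$ depends only on $c$. Conversely, polynomially many rounds suffice if $q\ge\max\{3\beta,\;\beta\min\{d,n\}/\ln n\}$.
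\end{corollary}

For deterministic algorithms in high dimension, the combinatorial cost multiplies the usual cost $1/\epsilon^2$.

\begin{theorem}\label{thm:const}
Let $2\beta\le q<n$.

(a) Let $\epsilon\le1/(64n^{3/2})$ and $d\ge(n+1)(T+2)$. On any graph, a deterministic $T$-round algorithm that is $(n-q,\epsilon)$-accurate on fully redundant instances satisfies
\[T\ge\frac{\max\{1,\Gamma(q)/n\}}{3000\,\epsilon^2}.\]
(b) On the complete graph, for every $d$ and $\epsilon\in(0,1]$, Version~B is deterministic and $(n-q,\epsilon)$-accurate on admissible instances within $O(n^2\Gamma(q-\beta)/\epsilon^2)$ rounds.
\end{theorem}

The two binomial ratios are close. Their quotient $\Gamma(q-\beta)/\Gamma(q)=\prod_{i=0}^{\beta-1}\big(1+\frac{\beta}{q-\beta-i}\big)$ is at most $4^\beta$, and at most $e^{3\beta^2/q}$ if $q\ge3\beta$. It is therefore always at most $e^{5\beta^2/q}$. Thus (a) and (b) agree within a factor $O(n^3)$ when $\beta$ is bounded or $q\ge\beta^2$. Also, $\ln\Gamma(q)\ge\beta\ln(1+m/q)\ge(2\beta^2/q)\ln(1+m/(2\beta))$, so $\Gamma(q-\beta)=\Gamma(q)^{1+o(1)}$ whenever $m/\beta\to\infty$.

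\section{Analysis}

We construct the mask first, derive the lower bounds from it, and then analyze the algorithm.

\subsection{Masking}

Write a point of $\R^d$ as $(x,w)\in\R^{d-1}\times\R$. Let $M=600nT$ and $I_0=[0,1/2]$. For $t=1,\ldots,T$, divide $I_{t-1}$ into $M$ equal closed intervals and let $I_t$ be a uniformly random one. Its length is $\ell_t=M^{-t}/2$. Let $\eta=3^{-T-2}\ell_T$. For a ball $\scr Z\subset\{x:\|x\|\le3/4\}$ of positive radius, define
\begin{align*}
\Phi_t(x,w)&=\max\Big\{\|x\|-1,\;\max_{0\le k\le t}3^{-k}\dist(w,I_k)\Big\},\\
\Phi_{\scr Z}(x,w)&=\max\big\{\Phi_T(x,w),\;\eta\dist(x,\scr Z)\big\}.
\end{align*}
The \emph{mask} $\Phi_{\scr Z}$ is convex, nonnegative, and $1$-Lipschitz. Its zero set $\scr Z\times I_T$ has nonempty interior and lies in the unit ball. Adding a nonnegative convex function of $x$ that vanishes on $\scr Z$ leaves this zero set unchanged. Every objective in Sections~\ref{sec:imp} and \ref{sec:rounds} that involves the mask is such a sum, scaled to be $1$-Lipschitz. The resulting instances are therefore fully redundant, with optimal values zero.

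For a sum, the oracle adds the subgradients selected for the summands. Unless another rule is given, the subgradient of least norm is selected for each summand.

Call a query $(x,w)$ in round $t$ \emph{clean} if $\dist(w,I_t)\ge\ell_t$.

\begin{lemma}\label{le:mask}
(a) In a neighborhood of a clean query of round $t$, $\Phi_{\scr Z}=\Phi_t$ for every $\scr Z$.

(b) Suppose that a process makes at most $2n$ queries in each round $t\le T$, determined by $I_0,\ldots,I_{t-1}$ and by randomness independent of the intervals. Then all queries are clean with probability at least $0.99$.
\end{lemma}

{\bf Proof of Lemma \ref{le:mask}:}
(a) By continuity, it suffices to show that each term of $\Phi_{\scr Z}$ absent from $\Phi_t$ is strictly below $\Phi_t$ at the query. For $k>t$, we have $\dist(w,I_k)\le\dist(w,I_t)+\ell_t\le2\dist(w,I_t)$, so $3^{-k}\dist(w,I_k)<3^{-t}\dist(w,I_t)$. If $\|x\|\le2$, then $\eta\dist(x,\scr Z)\le3\eta<3^{-t}\ell_t$. If $\|x\|>2$, then $\eta\dist(x,\scr Z)\le\eta(\|x\|+1)<\|x\|-1$.

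(b) A given $w$ is at distance less than $\ell_t$ from at most three of the $M$ choices for $I_t$. A union bound gives failure probability at most $6nT/M=0.01$.
\done

Each lower bound uses a \emph{reference run}, in which $\Phi_t$ replaces the mask in round $t$. This run does not involve $\scr Z$, and Lemma~\ref{le:mask}(b) applies to it. If all its queries are clean, then by Lemma~\ref{le:mask}(a) and induction on $t$, substituting any $\Phi_{\scr Z}$ changes no query, answer, or message.

\subsection{Impossibility}\label{sec:imp}

{\bf Proof of Theorem \ref{thm:no}:}
Choose $\scr C$ with $|\scr C|\le2\beta$ such that $\scr R=\scr R(\scr C)$ has $\kappa_{2\beta,0}(\G)$ elements. Partition $\scr C$ into sets $\scr C_{+1},\scr C_{-1}$ of size at most $\beta$, and let $\scr U=\scr V\setminus(\scr C\cup\scr R)$. No edge leads from $\scr U$ to $\scr R$, since its tail would be a root of $\G-\scr C$.

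Form an auxiliary network from $\scr R$, $\scr C$, and two copies $\scr U_{+1},\scr U_{-1}$ of $\scr U$. Each of its at most $2n$ nodes runs the program of the agent it represents. Edges within $\scr R\cup\scr C$ are unchanged. A message from $\scr R\cup\scr C$ to an agent of $\scr U$ is delivered to both copies. For $\sigma=\pm1$, a node of $\scr C_\sigma\cup\scr U_\sigma$ hears its neighbors in $\scr U$ through their copies in $\scr U_\sigma$. Give the nodes of $\scr R$ the function $\Phi/2$, and the nodes of $\scr C_\sigma\cup\scr U_\sigma$ the function
\[\tfrac12\big(p_\sigma(x)+\Phi(x,w)\big),\qquad p_\sigma(x)=\big[\tfrac12-\sigma x^{(1)}\big]_+ .\]
Let $\scr Z_\sigma$ be the ball of radius $1/8$ about $(5\sigma/8,0,\ldots,0)$, on which $p_\sigma$ vanishes.

When $\Phi=\Phi_{\scr Z_\sigma}$, the nodes of $\scr R\cup\scr C_\sigma\cup\scr U_\sigma$ perform a legitimate run on $\G$ with $\scr F=\scr C_{-\sigma}$. Indeed, the Byzantine agents can produce their messages by simulating $\scr C_{-\sigma}\cup\scr U_{-\sigma}$. Assign them the true objective $\Phi_{\scr Z_\sigma}/2$. The instance is then fully redundant.

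Draw $\sigma$ uniformly and independently of everything else, and fix $j\in\scr R$. The reference run of the auxiliary network does not depend on $\sigma$, so in it $\sigma\hat x_j^{(1)}\le0$ with probability at least $1/2$. By Lemma~\ref{le:mask}, the same event has probability at least $0.49$ in the run with $\Phi_{\scr Z_\sigma}$. By averaging, this remains true for some fixed $\sigma$ and fixed intervals.

On this event, $f_i(\hat x_j)\ge1/4$ for all $i\in\scr H\setminus\scr R$. Any $m$ normal agents include at least $m-|\scr R|$ of these, which bounds $e_m$. Finally, $|\scr H\setminus\scr R|\ge(n-\beta)-(n-2\beta)=\beta$.
\done

{\bf Proof of Proposition \ref{prop:slow}:}
Here the algorithm of \cite{zhu} is $x_i(t+1)=v_i(t)-g_i(v_i(t))/\sqrt T$, where $v_i(t)$ is the mean of $x_i(t)$ and the median of the other three states. For $x>0$, let
\[\tau(x)=\max\big(\{1\}\cup\{T:4\epsilon_T\ge x\}\big),\qquad\psi(x)=\frac{\min\{x,1\}}{2\sqrt{\tau(x)}}.\]
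Since $\tau$ is finite and nonincreasing, $\psi$ is positive, nondecreasing, and at most $1/2$. Let $f_4(x)=\dist(x,[-1,0])$. For $i\le3$, let $f_i(x)=\int_0^{f_4(x)}\psi(s)\,ds$, with $g_i(x)=\psi(x)$ for $x>0$. This instance is fully redundant.

If agents $1,2,3$ have a common state $x(t)$, each of them sees the median $x(t)$. By induction they share the recursion $x(t+1)=x(t)-\psi(x(t))/\sqrt T$. Hence $x(t)/2\le x(t+1)\le x(t)$, and $x(t+1)\ge(1-\frac1{2T})x(t)$ once $x(t)\le4\epsilon_T$. The first state not exceeding $4\epsilon_T$, if any, is at least $2\epsilon_T$. Thus $x(t)\ge2\epsilon_T(1-\frac1{2T})^T\ge\epsilon_T$ for all $t\le T$, and $f_{\scr H}(\bar x)\ge f_4(\bar x)\ge\epsilon_T$.
\done

\subsection{Number of Rounds}\label{sec:rounds}

In the next two constructions, each query amounts to one guess of a set free of Byzantine agents.

\begin{lemma}\label{le:groups}
Let $k,s$ be positive integers with $k\le d-1$ and $s\le\beta\le q<ks\le n$, and let $b=\lfloor\beta/s\rfloor$. If $\epsilon<1/(24n^{3/2})$, then every algorithm that is $(n-q,\epsilon)$-accurate on fully redundant instances has $T\ge(ks/q)^b/(4n)$.
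\end{lemma}

{\bf Proof of Lemma \ref{le:groups}:}
Fix $k$ disjoint groups of $s$ agents. Any $m=n-q$ agents meet at least $a=k-\lfloor q/s\rfloor\ge1$ groups. Let $\rho=1/(2\sqrt k)$. For each $a$-element set $\scr A\subset\{1,\ldots,k\}$ and each agent $i$ in group $j$, define
\[\phi_{\scr A}(x)=\frac1a\sum_{l\in\scr A}x^{(l)}-\rho+\frac{\rho}{2a},\qquad p_i(x)=\Big[\rho-\frac{\rho}{4a}-x^{(j)}\Big]_+ .\]
Let $p_i=0$ for agents in no group. Let $\scr B$ be a uniformly random set of $b$ group indices, independent of the intervals and of the algorithm's randomness, and let $\scr F$ be the union of these groups. Put
\[h=\max_{\scr A}\,[\phi_{\scr A}]_+,\qquad h_{\scr B}=\max_{\scr A:\;\scr A\cap\scr B\ne\emptyset}[\phi_{\scr A}]_+ .\]
Let $z$ have entry $\rho$ at each index in $\{1,\ldots,k\}\setminus\scr B$ and zeros elsewhere, so that $\|z\|\le1/2$. Let $\scr Z$ be the ball of radius $\rho/(4a)\le1/8$ about $z$. If $\scr A$ meets $\scr B$, then $\phi_{\scr A}(z)\le-\rho/(2a)$. All these functions are $1$-Lipschitz, and $h_{\scr B}$ and the $p_i$ with $i\in\scr H$ vanish on $\scr Z$.

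Give each normal agent the objective $f_i=(p_i+h_{\scr B}+\Phi_{\scr Z})/3$. The Byzantine agents have the true objective $\Phi_{\scr Z}/3$, but run the algorithm using the same formula as the normal agents. The instance is fully redundant.

Let $\scr A(x)$ index the $a$ largest of the first $k$ entries of $x$, with ties broken by index. Then $h(x)=[\phi_{\scr A(x)}(x)]_+$. As the subgradient of $h$ at $x$, select $\nabla\phi_{\scr A(x)}$ if $h(x)>0$, and zero otherwise. If $\scr A(x)$ meets $\scr B$, then $h_{\scr B}(x)=h(x)$, and the same vector is a subgradient of $h_{\scr B}$. Select it for $h_{\scr B}$ too.

In the reference run, answer agent $i$ in round $t$ with $(p_i+h+\Phi_t)/3$. This run is independent of $\scr B$ and has at most $2nT$ queries and outputs in total. For each of them, $\scr A(x)$ misses $\scr B$ with probability
\[\binom{k-a}{b}\Big/\binom kb\le\Big(\frac{k-a}{k}\Big)^b\le\Big(\frac q{ks}\Big)^b.\]
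Suppose that $T<(ks/q)^b/(4n)$. With probability at least $0.49$, all queries are clean and all these sets meet $\scr B$. The actual run then equals the reference run, and $h_{\scr B}=h$ at every output.

On this event, take an output $(x,w)$ and any $\scr S\subset\scr H$ of size $m$. Choose $a$ agents of $\scr S$ from distinct groups, whose indices form a set $\scr A$. Since all objectives are nonnegative,
\[3\sum_{i\in\scr S}f_i(x,w)\ge\sum_{j\in\scr A}\Big(\rho-\frac\rho{4a}-x^{(j)}\Big)+a\phi_{\scr A}(x)=\frac\rho4.\]
Thus $e_m\ge1/(24m\sqrt k)>\epsilon$. For some fixed $\scr B$ and intervals, this has probability at least $0.49>1/3$, a contradiction.
\done

{\bf Proof of Theorem \ref{thm:dim}(a):}
Let $d_0=\min\{d-1,n\}$. Since $\min\{d,n\}\le2d_0$,
\[\Lambda\le(1+d_0/q)^{2\beta}\le e^{2\beta d_0/q}.\]
If $d_0\ge5q/4$, apply Lemma~\ref{le:groups} with $s=1$ and $k=d_0$. As $y^4\ge1+y$ for $y\ge5/4$, we have $(d_0/q)^\beta\ge\Lambda^{1/8}$.

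Otherwise let $s=\lceil5q/(4d_0)\rceil\le5q/(2d_0)$. If $s>\beta/2$, then $\Lambda<e^{10}$, and the claim follows from $T\ge1$. If $s\le\beta/2$, let $k=\lceil5q/(4s)\rceil\le d_0$. Then $5q/4\le ks\le5q/4+s\le3q/2\le n$, and $b\ge\beta/(2s)\ge\beta d_0/(5q)$. Lemma~\ref{le:groups} applies, and
\[(ks/q)^b\ge(5/4)^{\beta d_0/(5q)}\ge e^{\beta d_0/(23q)}\ge\Lambda^{1/46},\]
as required.
\done

{\bf Proof of Theorem \ref{thm:const}(a):}
Let $m=n-q$ and
\[\nu=(T+1)\min\{1,n/\Gamma(q)\},\qquad\gamma=\frac1{4\sqrt{n^3+\nu}}.\]
Write points as $(x,y,w)\in\R^n\times\R^{d-n-1}\times\R$. The pair $(x,y)$ is now the first argument of the mask. Let $\scr A(x)$ index the $m$ largest entries of $x$, with ties broken by index, and let $p_i(x)=[2m\gamma-\gamma/2-x^{(i)}]_+$.

We construct the reference run adaptively, treating the $n$ outputs as the points of round $T+1$. Once the points of round $t$ are determined, choose by a fixed rule a unit vector $u_t$ orthogonal to $u_1,\ldots,u_{t-1}$ and to the $y$-parts of all points of rounds $1,\ldots,t$. This is possible because $d-n-1\ge(n+1)(T+1)$. For each of the at most $n$ sets $\scr A$ arising as $\scr A(x)$ in round $t$, create the affine piece
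\[\phi_{t,\scr A}(x,y)=\frac1m\sum_{j\in\scr A}x^{(j)}-2m\gamma+u_t^\top y+\gamma.\]
Let $h_t$ be the maximum of zero and all pieces created so far. Select the gradient of the earliest maximizing piece, counting zero as the first. In round $t\le T$, answer agent $i$ with $(p_i+h_t+\Phi_t)/4$. By Lemma~\ref{le:mask}(b), we may fix intervals for which all queries are clean.

Let $h=h_{T+1}$. At a point of round $t$, we have $u_{t'}^\top y=0$ for all $t'\ge t$, so no later piece exceeds $\phi_{t,\scr A(x)}$ there. Hence $h$ gives the same value and selected subgradient as $h_t$ at that point.

For a set $\scr F$ of $\beta$ agents, let $\scr T$ consist of those $t\le T+1$ for which some piece $\phi_{t,\scr A}$ has $\scr A\cap\scr F=\emptyset$. A uniformly random $\scr F$ misses a given $m$-element set with probability $1/\Gamma(q)$. We may thus fix $\scr F$ with $|\scr T|\le\nu$. With $\mathbf 1_{\scr H}$ the indicator vector of $\scr H$, let
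\[z=\Big(2m\gamma\mathbf 1_{\scr H},\;-2\gamma\sum_{t\in\scr T}u_t\Big),\qquad\text{so that}\quad\|z\|^2\le4\gamma^2(n^3+\nu)=\frac14.\]
Every piece is at most $-\gamma$ at $z$. Indeed, if $\scr A$ meets $\scr F$, the average over $\scr A$ is at most $2m\gamma-2\gamma$ and the term $u_t^\top y$ is nonpositive. Otherwise the average is $2m\gamma$ and that term is $-2\gamma$. The pieces are $\sqrt2$-Lipschitz, so $h$ vanishes on the ball $\scr Z$ of radius $\gamma/2$ about $z$. So does $p_i$ for each $i\in\scr H$.

Give normal agents the objectives $f_i=(p_i+h+\Phi_{\scr Z})/4$. Byzantine agents have the true objective $\Phi_{\scr Z}/4$, but run the algorithm using the same formula as the normal agents. The instance is fully redundant, and the run equals the reference run. For any output $(x,y,w)$ and any $\scr S\subset\scr H$ of size $m$,
\[\frac4m\sum_{i\in\scr S}f_i(x,y,w)\ge2m\gamma-\frac\gamma2-\frac1m\sum_{i\in\scr S}x^{(i)}+\phi_{T+1,\scr A(x)}(x,y)\ge\frac\gamma2.\]
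Therefore $\epsilon\ge\gamma/8$, that is, $n^3+\nu\ge1/(1024\epsilon^2)$. Since $n^3\le1/(4096\epsilon^2)$, we get $\nu\ge3/(4096\epsilon^2)$. The claim follows from $T+1\le2T$.
\done

\subsection{Algorithm Feasibility}

\begin{lemma}\label{le:agree}
Let $\G$ be $(\beta,\beta)$-resilient, and let the agents have inputs from a known finite set. A deterministic protocol gives all normal agents the same element, which is their common input if they have one. Its number of rounds depends only on $\G$ and $\beta$, and is $O(\beta)$ if $\G$ is complete.
\end{lemma}

{\bf Proof of Lemma \ref{le:agree}:}
It suffices to treat binary inputs, since bits can be handled in parallel. The complete graph with $n\ge3\beta+1$ is covered by \cite{psl}. In general, \cite[Theorem~1 and Section~5]{tseng} provides such a protocol under the following condition. For every partition of $\scr V$ into nonempty sets $\scr A_1,\scr A_2$ and a set $\scr C$ with $|\scr C|\le\beta$, there is $l\in\{1,2\}$ such that each $v\in\scr A_l$ is reached from $\scr A_{3-l}$ by $\beta+1$ paths in $\G-\scr C$, disjoint except at $v$.

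Suppose that the condition fails. By Menger's theorem, for each $l$ there are $v_l\in\scr A_l$ and a set $\scr D_l\not\ni v_l$ of at most $\beta$ vertices meeting all paths from $\scr A_{3-l}$ to $v_l$ in $\G-\scr C$. The vertices that reach $v_l$ in $\G-\scr C-\scr D_l$ form a nonempty set $\scr L_l\subset\scr A_l$. In $\G-\scr C$, every edge entering $\scr L_l$ comes from $\scr D_l$. Deleting these edges for $l=1,2$ gives a $(\beta,\beta)$-reduced graph with no root, a contradiction.
\done

The standard subgradient bound \cite[Section~3.1]{bubeck} gives $f_i(x^*)\le\hat f_i\le f_i(x^*)+\delta$ for normal $i$. Consequently, $\scr K_i$ contains the ball of radius $\delta$ about $x^*$. Agent $i$ approves every point within $2\delta$ of $\scr K_i$, and every point $x$ it approves satisfies $f_i(x)-f_i(x^*)\le\epsilon$. For $\scr P\subset\scr H$, let $z(\scr P)$ be the point of least norm in $\scr K_{\scr P}$.

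\begin{lemma}\label{le:search}
Suppose that the leader, the committee $\scr P$, and all relaying agents are normal.

(a) The leader can find a point of $\scr K_{\scr P}$ of norm at most $2$ with $N$ polls.

(b) It can find such a point within distance $\delta$ of $z(\scr P)$ with $O(d\log(1/\delta))$ polls.
\end{lemma}

Versions A and B use (a), and Version C uses (b).

{\bf Proof of Lemma \ref{le:search}:}
(a) Start at the origin. While some member reports $x\notin\scr K_i$, replace $x$ by $x-\delta g_i(x)$. Since $g_i(x)^\top(x-x^*)\ge f_i(x)-f_i(x^*)>\delta$ and $\|g_i(x)\|\le1$, each update lowers $\|x-x^*\|^2$ by more than $\delta^2$. There are thus fewer than $N$ updates, and $\|x-x^*\|\le1$ throughout.

(b) We use the center of gravity method, starting with the ball of radius $2$ about the origin. Poll the centroid $c$ of the current region. If $c\notin\scr K_i$ for some member $i$, keep the part where $g_i(c)^\top(x-c)\le0$; this removes no point of $\scr K_{\scr P}$. Otherwise record $c$ and keep the part where $c^\top(x-c)\le0$, stopping if $c=0$, in which case $c=z(\scr P)$. By Gr\"unbaum's theorem, each cut retains at most a fraction $1-1/e$ of the volume \cite[Section~2.1]{bubeck}.

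Write $z=z(\scr P)$ and $\lambda=\delta^2/4$. The points $(1-\lambda)z+\lambda x$ with $\|x-x^*\|\le\delta$ form a ball of radius $\delta^3/4$ inside both $\scr K_{\scr P}$ and the initial region. By convexity, their squared norms are at most $\|z\|^2+\delta^2$. After $O(d\log(1/\delta))$ cuts, one of these points $x'$ must have been removed. This can happen only at a recorded $c$ with $\|c\|<\|x'\|$. The shortest recorded $c$ therefore satisfies $\|c-z\|^2\le\|c\|^2-\|z\|^2\le\delta^2$, where the first inequality uses $z^\top(c-z)\ge0$.
\done

\subsection{Convergence}\label{sec:conv}

{\bf Proof of Theorem \ref{thm:yes}:}
Consider a trial with $\scr C\supset\scr F$. The members of $\scr R(\scr C)$ reach one another through normal agents. The leader reaches every agent in this way, because agents of $\scr C$ have neighbors outside $\scr C$. By Lemmas~\ref{le:agree} and \ref{le:search}(a), the candidate is within $\delta$ of $\scr K_{\scr R(\scr C)}$. No alarm is raised, so the candidate is accepted.

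Now consider any accepted candidate, from a trial indexed by some $\scr C$. By Lemma~\ref{le:agree}, some normal agent $j$ voted yes. By Lemma~\ref{le:graph}, each $i\in\scr R(\scr C\cup\scr F)$ is a normal committee member. It has a path to $j$ whose vertices, except possibly $j$, avoid $\scr C\cup\scr F$. If $j\in\scr C$, this uses a neighbor of $j$ outside $\scr C\cup\scr F$, which exists by the degree bound. An alarm raised by $i$ would have reached $j$, so $i$ approves the candidate. There are at least $\kappa_{2\beta,0}(\G)$ such agents.

Each of the $\binom n\beta$ trials takes $O(nN)$ rounds and two agreements, which gives the bound on the number of rounds.
\done

In Versions B and C, an accepted candidate received a yes vote from a normal agent, and so is approved by at least $m$ normal agents. Conversely, a candidate approved by $m+\beta$ normal agents is accepted. It therefore suffices to show that some trial produces such a candidate.

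{\bf Proof of Theorem \ref{thm:const}(b):}
A committee disjoint from $\scr F$ produces one, by Lemma~\ref{le:search}(a). To bound the number of committees, write $\Gamma=\Gamma(q-\beta)$. A uniformly random $(m+\beta)$-element set misses a given $\beta$-element set with probability $1/\Gamma$. Draw $\lfloor n\Gamma\rfloor\ge(n-1)\Gamma$ such sets independently. The probability that some $\beta$-element set meets all of them is at most $2^{n-1}e^{-(n-1)}<1$. Hence there are at most $n\Gamma$ trials, each of $O(N+\beta)$ rounds.
\done

{\bf Proof of Theorem \ref{thm:dim}(b):}
If $d>n$, Version~B suffices, since
\[\Gamma(q-\beta)\le\Big(\frac n{q-2\beta}\Big)^\beta\le\Big(\frac{3n}q\Big)^\beta\le\Lambda^3.\]
Let $d\le n$, and set
\[n_0=n-\beta,\qquad\theta=\frac q{q+6d},\qquad u=\lfloor\theta(n_0+1)\rfloor,\qquad r=n_0-u.\]
Run Version~C with committees of size $r$ and $\lceil4\Lambda^6\rceil$ trials per leader. Fix a normal leader and a set $\scr H_0$ of $n_0$ normal agents. A committee $\scr P$ drawn by this leader lies in $\scr H_0$ with probability
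\[\binom{u+\beta}\beta\Big/\binom n\beta=\prod_{i=1}^\beta\frac{u+i}{n_0+i}\ge\theta^\beta\ge\Lambda^{-6}.\]
Condition on this event, and call $i\in\scr H_0$ a violator if $z(\scr P)\notin\scr K_i$. We count violators by the sampling argument of \cite{clarkson,gw}.

Any $\scr Q\subset\scr H_0$ has at most $d$ members $i$ with $z(\scr Q\setminus\{i\})\notin\scr K_i$. To see this, note that each such $i$ satisfies $\|z(\scr Q\setminus\{i\})\|<\|z(\scr Q)\|$. The sets $\scr K_i$, $i\in\scr Q$, have a common point, but none in the convex set $\{x:\|x\|<\|z(\scr Q)\|\}$. By Helly's theorem, some subfamily of at most $d$ of them already has no common point in that set. Each such $i$ must index a member of this subfamily.

If $u=0$, there are no violators. Otherwise, adding a uniformly random element of $\scr H_0\setminus\scr P$ to $\scr P$ gives a uniformly random set $\scr Q$ of size $r+1$, in which the added element is uniform. The expected number of violators is thus at most
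\[\frac{ud}{r+1}\le\frac{d\theta}{1-\theta}=\frac q6.\]
With probability at least $1/2$, there are at most $q/3\le q-2\beta$ violators. Then $z(\scr P)\in\scr K_i$ for at least $n_0-(q-2\beta)=m+\beta$ normal agents. By Lemma~\ref{le:search}(b), the candidate is within $2\delta$ of $z(\scr P)$, so all of them approve it.

This success event depends only on $\scr P$. The chosen leader therefore fails in all its trials with probability at most $(1-\Lambda^{-6}/2)^{4\Lambda^6}\le e^{-2}<1/3$. The total number of rounds is $O\big(N+\beta\Lambda^6(d\log(1/\delta)+\beta)\big)=O(n^2\Lambda^6/\epsilon^2)$.
\done

{\bf Proof of Corollary \ref{coro:poly}:}
Theorem~\ref{thm:no} excludes $q<2\beta$, since $\epsilon<1/(4n)$. Let $y=\min\{d,n\}/q$. Theorem~\ref{thm:dim}(a) and $n\ge4$ give $\Lambda\le n^{c_1}$ with $c_1=46(c+2)$. Thus $\ln(1+y)\le c_1(\ln n)/\beta\le c_1$, and $y\le(1+y)\ln(1+y)\le c_1e^{c_1}(\ln n)/\beta$, which is the first claim. Under the converse hypothesis, $\Lambda\le e^{\beta y}\le n$, and Theorem~\ref{thm:dim}(b) applies.
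\done

\section{Concluding Remarks}

For $d\ge2$ and known $(\beta,\beta)$-resilient graphs, the partial rate of \cite{zhu} can be extended from $\kappa_{\beta,d\beta}(\G)$ to $\kappa_{2\beta,0}(\G)$ normal agents, and no uniform rate extends further. The threshold is the same whether the objectives merely share a minimizer or are fully redundant.

The results have several limitations. The hard instances have optimal sets whose width shrinks with $T$, so Theorem~\ref{thm:no} does not exclude bounds that depend on this width or on a growth condition. The matching algorithms use knowledge of the graph, relaying, and unrestricted messages and computation, whereas the agents in \cite{zhu} only exchange states with their neighbors. We do not know whether $\kappa_{2\beta,0}(\G)$ can be reached without knowing the graph. It also remains to match the constants in the exponents of Theorem~\ref{thm:dim}, and to decide whether Theorem~\ref{thm:const}(a) holds for randomized algorithms.

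\begin{thebibliography}{99}

\bibitem{psl} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2):228--234, 1980.

\bibitem{su} L.~Su and N.~H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.

\bibitem{gupta} N.~Gupta and N.~H. Vaidya. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675, 2020.

\bibitem{doan} N.~Gupta, T.~T. Doan, and N.~H. Vaidya. Byzantine fault-tolerance in decentralized optimization under $2f$-redundancy. In \emph{Proceedings of the American Control Conference}, 2021.

\bibitem{liu} S.~Liu, N.~Gupta, and N.~H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337, 2021.

\bibitem{zhu} J.~Zhu, Y.~Lin, A.~Velasquez, and J.~Liu. Resilient distributed optimization. arXiv:2209.13095, 2022.

\bibitem{chen} H.~Chen, C.~Wen, and X.~Li. Resilient multi-dimensional consensus and distributed optimization against agent-based and denial-of-service attacks. arXiv:2510.06835, 2025.

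\bibitem{allouah} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591, 2023.

\bibitem{shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

\bibitem{ruan} B.~Ruan, X.~Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{flm} M.~J. Fischer, N.~A. Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1):26--39, 1986.

\bibitem{tseng} L.~Tseng and N.~H. Vaidya. Byzantine consensus in directed graphs. arXiv:1208.5075, 2012, revised 2014.

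\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem{gw} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25(4):569--590, 2001.

\bibitem{bubeck} S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.

\end{thebibliography}
\end{document}
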